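\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\gnn}{GNN}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\step}{step}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

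\title{GNNs attain their VC dimension on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Network (GNN) with a single parameter can have infinite Vapnik--Chervonenkis (VC) dimension. The known proofs use purpose-built graphs, which leaves open whether typical data are affected at all. We show that, up to a constant factor, typical graphs are as hard as the worst ones. ReLU GNNs with $P$ parameters and $L$ layers shatter $\Omega(PL\log n)$ independent random graphs of order $n$ with high probability, matching the upper bound on their VC dimension. This holds for Erd\H{o}s--R\'enyi graphs and stochastic block models of polynomial degree, for networks ranging from constant size with one free parameter to size $n^{\Omega(1)}$. When layers may also sum over all vertices, it holds for a small random perturbation of any graph with $n^{2-\Omega(1)}$ edges. We further determine the minimax learning curve under these distributions: knowing the distribution saves at most a constant factor over distribution-free learning. The lower bounds extend to the usual smooth activation functions and to weights of norm at most one.
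\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) use the same weights at every vertex, so that one model applies to graphs of every order. Their ability to distinguish graphs is that of the Weisfeiler--Leman test \citep{morris19,xu19}. With an analytic non-polynomial activation function, one-dimensional features already reach this limit \citep{amir23,bravo24}.

Weight sharing also affects how many examples are needed for learning. \citet{morris23} showed that GNNs of fixed size have infinite Vapnik--Chervonenkis (VC) dimension on graphs of unbounded order. \citet{dg24} obtained the same conclusion with one parameter, one layer and width one, and took it as evidence of an inherent obstacle to generalization. On graphs of order $n$ these constructions give a lower bound of $\Omega(\log n)$. The upper bound for $P$ parameters, $L$ layers and piecewise linear activations is $\Oc(PL\log(nP))$ \citep{morris23}.

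It is not clear from these results that the obstacle is ever met. The shattered graphs are lookup tables, whose degrees are prescribed one by one. Work on random graphs even points the other way. For many architectures, a fixed GNN becomes asymptotically constant on large random graphs \citep{adamday23,adamday24}, and generalization bounds for Lipschitz networks with mean aggregation improve as the graphs grow \citep{maskey22}. One might therefore expect the growth with $n$ to disappear on ordinary data.

We show that it does not. With sum aggregation, a random graph supplies all the structure that a network needs to reach its worst-case capacity, up to a constant factor.

\smallskip\noindent
Our results, for networks of size at most a small power of $n$, are as follows.
\begin{itemize}
\item ReLU GNNs shatter $\Theta(PL\log n)$ independent random graphs with high probability. The bound of \citet{morris23} is thus tight jointly in parameters, depth and order, and almost every set of unlabelled graphs of the right size is a witness. A single free parameter gives $\Theta(L\log n)$.
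\item Under these distributions, the best achievable error from $m$ examples is $\Theta(\min\{1,PL\log n/m\})$, even for a learner that knows the distribution. With fewer than a constant times $PL\log n$ examples, no learner does noticeably better than a coin toss.
\item The lower bounds persist for the logistic function, $\tanh$ and other smooth activations, and for ReLU networks with weights of norm at most one and a constant margin.
\end{itemize}

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. Logarithms are in base two, $\fr(x)=x-\lfloor x\rfloor$, and $\ind{\cdot}$ is the indicator of a condition. We write $x=y\pm z$ for $|x-y|\le z$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\subsection{Graphs}
Let $\Gc_n$ be the set of simple undirected graphs on $[n]$, without vertex labels. For $G\in\Gc_n$ we denote the adjacency matrix by $A$, and the neighborhood and degree of a vertex $v$ by $N_G(v)$ and $d_G(v)$.

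Fix $0<\varepsilon<1/2$. We consider distributions $\mu$ on $\Gc_n$ in which each pair $uv$ is an edge independently, with some probability $p_{uv}$. We call $\mu$ \emph{diffuse} if
\begin{itemize}
\item[(D1)] $\Var d_G(v)\ge n^\varepsilon$ for every vertex $v$, and
\item[(D2)] for some $j$, the expected number of vertices of degree $j$ is at least $n^\varepsilon$.
\end{itemize}
We call $\mu$ a \emph{block model} if $[n]$ is partitioned into blocks of size at least $\varepsilon n$, the probability $p_{uv}$ depends only on the blocks of $u$ and $v$, and all $p_{uv}$ lie in $[\varepsilon p,p]$ for some $p$.

For large $n$, condition (D2) is automatic in two cases. In a block model, the degrees in a block are identically distributed with variance at most $n$, so some degree is expected to occur $\Omega(\sqrt n)$ times. In particular, the Erd\H{o}s--R\'enyi distribution $G(n,p)$ is a diffuse block model when $2n^{\varepsilon-1}\le p\le 1-2n^{\varepsilon-1}$. Next, if the expected number of edges is at most $n^{2-\varepsilon}/10$, then in expectation at least half of the vertices have degree at most $2n^{1-\varepsilon}/5$, which again gives (D2). Hence we get a diffuse distribution from \emph{any} graph with at most $n^{2-\varepsilon}/20$ edges by flipping each pair with probability $2n^{\varepsilon-1}$.

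\subsection{Graph neural networks}
A GNN of width $d$ and depth $L$ starts from $\bh_v^{(0)}=1$ and computes, for $t\in[L]$,
\[
\bh_v^{(t)}=\alpha\Bigl(W_1^{(t)}\bh_v^{(t-1)}+W_2^{(t)}\sum_{u\in N_G(v)}\bh_u^{(t-1)}+W_3^{(t)}\sum_{u\in[n]}\bh_u^{(t-1)}+\mathbf b^{(t)}\Bigr)\in\Rb^d .
\]
Its output $\xi(G)$ is an affine function of $\sum_v\bh_v^{(L)}$. It labels $G$ by $1$ if $\xi(G)\ge1/2$ and by $0$ otherwise. Unless stated otherwise, $\alpha$ is the ReLU function $\max\{0,x\}$, applied to each coordinate.

We write $\gnn(d,L)$ for the standard class, in which all $W_3^{(t)}$ vanish. The class $\gnn^+(d,L)$ allows these \emph{global sums}, as in \citet{barcelo20}. Both classes have $\Theta(d^2L)$ weights for $L\ge2$, and at most $6d^2L$. A \emph{$P$-parameter family} is obtained by letting at most $P$ of the weights vary and fixing the others. In particular, each whole class is a $6d^2L$-parameter family.

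\subsection{Generalization ability and VC dimension}
A family $\Fc$ \emph{shatters} $G_1,\dots,G_m$ if it realizes all $2^m$ labellings of these graphs. Its \emph{VC dimension} on $\Gc_n$ is the largest $m$ for which some $m$ graphs in $\Gc_n$ are shattered.

To measure learning under a fixed distribution $\mu$, draw $G_1,\dots,G_{m+1}$ independently from $\mu$. A learner sees these graphs and the labels that an unknown member of $\Fc$ gives to the first $m$, and predicts the last label. It knows $\mu$ and $\Fc$, may be randomized, and has no computational limits. We define $\risk_m(\Fc,\mu)$ as the infimum over learners of the supremum over members of $\Fc$ of the probability of a wrong prediction. For every $\mu$, this is at most $2/m$ times the VC dimension \citep{hlw94}.

\section{Formal statement of previous and new results}
We begin with the known bounds in terms of the order of the graphs. The first was proved more generally with the number of Weisfeiler--Leman colors in place of $n$.

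\begin{theorem}[\citealp{morris23}]
GNNs of depth $L$ with $P$ weights in total and a fixed piecewise linear activation have VC dimension $\Oc(PL\log(nP))$ on graphs of order at most $n$.
\end{theorem}

The same authors showed that some logarithmic dependence on $n$ is necessary. It is already necessary for the smallest networks.

\begin{theorem}[\citealp{dg24}]
For every $b$, a one-parameter family of width and depth one shatters some $b$ graphs of order $\Oc(4^b)$. The activation can be taken piecewise linear, or a sine.
\end{theorem}

Three other results are close to ours. \citet{yang26} prove a worst-case lower bound of order $PL\log n$ for hard-attention transformers, using an input of length $n$ that lists all digits to a large base. \citet{kiani24} use degree counts to prove statistical query hardness on random graphs, for GNNs whose width grows linearly with $n$. Deep feedforward networks memorize arbitrary separated points efficiently \citep{vardi22}, but their VC dimension is $\Oc(PL\log P)$ \citep{bhlm19}, so applying them to graph statistics gives no growth with $n$.

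Our results apply in either of two settings:
\begin{itemize}
\item[(A)] $\mu$ is a diffuse block model and $\Cc=\gnn(d,L)$;
\item[(B)] $\mu$ is any diffuse distribution and $\Cc=\gnn^+(d,L)$.
\end{itemize}
There are constants $c,C>0$, depending only on $\varepsilon$, for which the next two theorems hold whenever
\[
n,d,L\ge C,\qquad dL\le n^c,\qquad 1\le P\le 6d^2L .
\]

\begin{theorem}\label{th:main}
\leavevmode
\begin{enumerate}
\item[(i)] There is a $P$-parameter family $\Fc\subseteq\Cc$ that shatters $m=\lfloor cPL\log n\rfloor$ independent graphs from $\mu$ with probability at least $1-n^{-c}$. Moreover, with this probability, every labelling is realized on a subset of the unit parameter cube of volume at least $(1-n^{-c})2^{-m}$.
\item[(ii)] No $P$-parameter family in $\Cc$ shatters more than $CPL\log n$ graphs in $\Gc_n$.
\end{enumerate}
\end{theorem}

Thus $\gnn(d,L)$ has VC dimension $\Theta(d^2L^2\log n)$ on $\Gc_n$. Taking $\mu=G(n,1/2)$ shows that almost every set of $\lfloor cd^2L^2\log n\rfloor$ graphs is shattered. At the other extreme, one free parameter in a network of constant width shatters $\Theta(L\log n)$ random graphs. The fixed weights depend on $n$ and $\mu$, but not on the sample.

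Shattering a typical sample does not by itself make learning hard: the indicators of finite subsets of $[0,1]$ shatter every uniform sample, yet predicting $0$ is almost surely right. The volume bound excludes such behavior and leads to our second result.

\begin{theorem}\label{th:risk}
For every $1\le m\le n^c$ there is a $P$-parameter family $\Fc\subseteq\Cc$ with
\[
\risk_m(\Fc,\mu)\ge c\min\Bigl\{1,\frac{PL\log n}{m}\Bigr\},
\]
and with $\risk_m(\Fc,\mu)\ge\frac12-n^{-c}$ if $m+1\le cPL\log n$. Every $P$-parameter family in $\Cc$ has risk at most $CPL\log n/m$ under every distribution on $\Gc_n$. In particular,
\[
\risk_m(\Cc,\mu)=\Theta\Bigl(\min\Bigl\{1,\frac{d^2L^2\log n}{m}\Bigr\}\Bigr).
\]
\end{theorem}

Call a continuous activation $\alpha$ \emph{standard} if it is twice continuously differentiable with $\alpha''\ne0$ on some interval, and either it has distinct finite limits at $\pm\infty$ or $\alpha(x)-\max\{0,x\}$ is bounded. Examples are the logistic function, $\tanh$, $\arctan$, softplus, GELU and SiLU.

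\begin{corollary}\label{cor:ext}
After adjusting $c$ and $C$, the shattering claim in Theorem~\ref{th:main}(i) and the lower bounds in Theorem~\ref{th:risk} remain true
\begin{enumerate}
\item[(a)] for every standard activation, both for the whole class and for $P=1$;
\item[(b)] for ReLU networks in which all weight matrices, biases and readout weights have norm at most $1$. Here the shattering can be achieved with outputs that are $0$ or at least $1$.
\end{enumerate}
\end{corollary}

The proof starts from bit extraction \citep{bmm98,bhlm19}, in which the input selects a parameter and successive layers read its digits. As in \citet{yang26}, the input itself makes a large base $K$ possible. As in \citet{dg24}, vertex degrees index the table. On a random graph, however, the table is only approximately right. Each step multiplies the earlier errors by $K$, and after a constant number of steps the computed digits need no longer be those of the parameter.

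We therefore control the \emph{derivative} with respect to the parameter, which the errors barely change. As the parameter increases, each computed digit advances like a counter with known speed and unknown offset. Counters at different depths run at very different speeds and can be treated by nested intervals. Counters at the same depth are handled by an equidistribution lemma that holds for all offsets at once.

\section{Arithmetic on a random graph}\label{sec:arith}
From now on $n$ is large in terms of $\varepsilon$, and implied constants depend only on $\varepsilon$. Put
\[
s=\Bigl\lfloor\frac{\varepsilon\log n}{2000}\Bigr\rfloor,\qquad R=2^s,\qquad K=R^{100},\qquad \delta=K^{-4}.
\]
Then $K$ is even and $n^{\varepsilon/21}\le K\le n^{\varepsilon/20}$. The scalar concentration inequalities that we use can be found in \citet{blm13}.

A ReLU GNN can store a real number at each vertex as a difference of two coordinates. It can then copy such numbers and form affine combinations, minima, maxima and sums over neighbors. In particular it can compute degrees. We call a subnetwork \emph{small} if it has width and depth $\Oc(1)$ and weights bounded by $n^{\Oc(1)}$, and if in setting (A) it uses no global sums.

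We first find $K$ consecutive degrees that occur almost equally often. Let $d_0$ be a degree whose expected number of occurrences is largest, and let $N\ge n^\varepsilon$ be that expectation. Define
\[
\kappa_v=d_G(v)-d_0,\qquad V_k=\{v:\kappa_v=k\}.
\]

\begin{lemma}\label{lem:deg}
With probability $1-\Oc(K^{-2})$,
\begin{itemize}
\item[\rm(G1)] $|V_k|=(1\pm\delta)N$ for all $0\le k<K$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X$ be a sum of independent Bernoulli variables with variance $\sigma^2$. For $|x|\le\pi$, its characteristic function at $x$ has modulus at most $\exp(-2\sigma^2\sin^2(x/2))\le\exp(-2\sigma^2x^2/\pi^2)$. Fourier inversion gives, for every $j$,
\begin{equation}\label{eq:smooth}
|\Pr(X=j)-\Pr(X=j-1)|\le\frac1{2\pi}\int_\Rb|x|\,e^{-2\sigma^2x^2/\pi^2}\,dx\le\sigma^{-2}.
\end{equation}

Let $\sigma_v^2=\Var d_G(v)$, and call $v$ \emph{near} if $|\Eb d_G(v)-d_0|\le2\sigma_v\log n$. As $K\le\sigma_v$, Bernstein's inequality shows that any other vertex has $0\le\kappa_v<K$ with probability at most $n^{-10}$. It therefore suffices to estimate the number $X_k$ of near vertices in $V_k$, and we have $\Eb X_0=N\pm n^{-9}$.

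By Chebyshev's inequality, a near vertex with $2^i\le\sigma_v<2^{i+1}$ has degree within $2^{i+3}\log n$ of $d_0$ with probability at least $3/4$. By the maximality of $N$, there are $\Oc(2^iN\log n)$ such vertices. Summing over $i$ and using (D1) gives
\[
\sum_{v\text{ near}}\sigma_v^{-2}\le\beta N,\qquad\text{where }\beta=\Oc(n^{-\varepsilon/2}\log n).
\]
By \eqref{eq:smooth}, $|\Eb X_k-N|\le K\beta N+n^{-9}\le\delta N/2$ for $0\le k<K$.

For $u\ne v$, the degrees of $u$ and $v$ are independent given whether $uv$ is an edge. So the covariance of $\ind{u\in V_k}$ and $\ind{v\in V_k}$ is $p_{uv}(1-p_{uv})$ times a product of two differences as in \eqref{eq:smooth}, for sums of variance at least $\sigma_u^2/2$ and $\sigma_v^2/2$. It is thus at most $\sigma_u^{-2}\sigma_v^{-2}$, and $\Var X_k\le N+\beta^2N^2$. By Chebyshev's inequality, the probability that some $X_k$ is more than $\delta N/2$ from its mean is at most
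\[
4K\delta^{-2}(1/N+\beta^2)=\Oc(K^9n^{-\varepsilon}\log^2n)=\Oc(K^{-2}).\qedhere
\]
\end{proof}

Next we show that the vertices can approximately add up their values, and can approximately agree on one random number. In setting (A) the latter comes from the largest eigenvalue, whose fluctuations follow those of an edge count. This observation goes back to \citet{fk81}; we prove the version that we need.

\begin{lemma}\label{lem:key}
There are a function $Y:\Gc_n\to\Rb$ and two small subnetworks with the following properties. The \emph{key} $\omega=\fr(Y)$ satisfies
\begin{equation}\label{eq:key}
\Pr(\omega\in J)\le2|J|+1/K\qquad\text{for every interval }J\subseteq[0,1),
\end{equation}
and with probability $1-\Oc(K^{-2})$:
\begin{itemize}
\item[\rm(G2)] the first subnetwork maps every $\bx\in[0,1]^n$ to $B\bx$, where the matrix $B$ depends only on $G$ and all its entries are $1\pm\delta$;
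\item[\rm(G3)] $|Y|\le K/4$, and the second subnetwork gives each vertex $v$ a number $\tilde Y_v=Y\pm\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For a fixed vector $f\in[\varepsilon,1/\varepsilon]^n$ specified below, let
\[
X=\sum_{uv\text{ edge of }G}f_uf_v,\qquad \sigma^2=\Var X,\qquad Y=(X-\Eb X)/\sigma .
\]
By (D1), $\sigma^2\ge n$. By Chebyshev's inequality, $|Y|\le K/4$ except with probability $16K^{-2}$. In this range, $\omega\in J$ means that $Y$ lies in one of at most $K$ intervals. By the Berry--Esseen theorem, replacing $Y$ by a standard normal variable changes the probability of each interval by $\Oc(1/\sigma)$. The fractional part of a standard normal variable has density at most $1+(2\pi)^{-1/2}<2$. This proves \eqref{eq:key}.

In setting (B), take $f=\mathbf 1$. Global sums give the all-ones matrix $B$ and compute $Y$ exactly. The rest of the proof concerns setting (A).

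\emph{The spectrum.} Let $\Pi$ be the matrix of edge probabilities, with its diagonal filled in according to the blocks. It has rank at most $1/\varepsilon$, and its largest eigenvalue $D$ lies in $[\varepsilon np,np]$. By (D1), $D\ge\varepsilon n^\varepsilon$. Let $f$ be the positive eigenvector for $D$ with $\|f\|^2=n$. It is constant on blocks, and $Df=\Pi f$ gives $f_u/f_v\ge\varepsilon$ for all $u,v$. Hence $f\in[\varepsilon,1/\varepsilon]^n$. The stochastic matrix $(\Pi_{vu}f_u/(Df_v))_{v,u}$ has all entries at least $\varepsilon^2/n$. So all eigenvalues of $\Pi/D$ other than the simple eigenvalue $1$ have modulus at most $1-\varepsilon^2$.

Let $\gamma=n^{-\varepsilon/3}$, and note that $K^2\gamma=o(\delta)$. Call $G$ \emph{balanced} if
\[
\|A-\Pi\|\le\gamma D\qquad\text{and}\qquad (Af)_v=(1\pm\gamma)Df_v\ \text{ for all }v .
\]
The matrix Bernstein inequality \citep{tropp12} gives $\Pr(\|A-\Eb A\|\ge x)\le2n\exp(-x^2/(2np+2x/3))$, and $\|\Eb A-\Pi\|\le1$. Together with the scalar Bernstein inequality, this shows that both conditions hold even for $\gamma/2$, except with probability $\exp(-n^{\varepsilon/4})$. In that case $G$ and all graphs differing from it in one pair are balanced.

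\emph{The first subnetwork.} Define
\[
\Phi(x)=\prod_\nu\Bigl(\frac{x-\nu}{1-\nu}\Bigr)^{\lceil18/\varepsilon\rceil},
\]
where $\nu$ runs over the distinct eigenvalues of $\Pi/D$ other than $1$. The degree and coefficients of $\Phi$ are $\Oc(1)$, and $\Phi(1)=1$. Let $G$ be balanced, let $\lambda$ be the largest eigenvalue of $A$, and let $\varphi$ be a nonnegative unit eigenvector for it. By Weyl's inequality, $\lambda/D=1\pm\gamma$ and every other eigenvalue of $A/D$ is within $\gamma$ of some $\nu$. Therefore
\begin{equation}\label{eq:rankone}
\Phi(A/D)=\Phi(\lambda/D)\,\varphi\varphi^\top+\Xi,\qquad \Phi(\lambda/D)=1+\Oc(\gamma),\qquad\|\Xi\|\le n^{-5}.
\end{equation}
As $A$ is nonnegative, $((A/D)^jf)_v=(1+\Oc(\gamma))f_v$ for $j=\Oc(1)$. Hence $(\Phi(A/D)f)_v=(1+\Oc(\gamma))f_v$. Comparing with \eqref{eq:rankone} and using $\|\varphi\|=1$, we find
\begin{equation}\label{eq:perron}
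\sqrt n\,\varphi_v=(1+\Oc(\gamma))f_v\qquad\text{for all }v .
\end{equation}
So $n\Phi(A/D)$, which a small subnetwork can apply, has entries $(1+\Oc(\gamma))f_uf_v$.

It remains to remove the factors $f_u$ and $f_v$. The network computes $\tilde f=n\Phi(A/D)\mathbf 1/\sum_uf_u$, which satisfies $\tilde f_v=f_v+\Oc(\gamma)$. Sort the at most $1/\varepsilon$ distinct entries of $f$, and cut this list at every gap longer than $K\gamma$. The resulting groups have diameter $\Oc(K\gamma)$. By applying $\Oc(1)$ steep ramp functions to $\tilde f_v$, vertex $v$ obtains exact indicators of the group containing $f_v$. The product of a bit $z$ and a number $|x|\le n^2$ equals $\max\{-n^2z,\min\{x,n^2z\}\}$. Thus $v$ can multiply such a number by a constant $g_v=(1+\Oc(K\gamma))/f_v$ that depends only on its group. Now $B=\operatorname{diag}(g)\,n\Phi(A/D)\operatorname{diag}(g)$ satisfies (G2).

\emph{The second subnetwork.} Let $Z=n(\lambda-\Eb\lambda)/(2\sigma)$. Adding an edge $uv$ increases $\lambda$ by at least $2\varphi_u\varphi_v$ for the old eigenvector, and by at most $2\varphi_u\varphi_v$ for the new one. If both graphs are balanced, \eqref{eq:perron} shows that $Z-Y$ changes by $\Oc(\gamma f_uf_v/\sigma)$. In every case it changes by at most $n$. Since $Z-Y$ has mean zero, the Efron--Stein inequality yields
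\[
\Eb(Z-Y)^2\le\sum_{uv}p_{uv}(1-p_{uv})\Bigl(\Oc\bigl(\gamma^2f_u^2f_v^2/\sigma^2\bigr)+n^2e^{-n^{\varepsilon/4}}\Bigr)=\Oc(\gamma^2).
\]
So $Z=Y\pm\delta/2$, except with probability $\Oc(\gamma^2K^8)=\Oc(K^{-2})$. Finally, by \eqref{eq:rankone}, the vector $\frac n{2\sigma}(A\tilde f-(\Eb\lambda)\tilde f)$ has entries $(1+\Oc(\gamma))Zf_v+\Oc(n^{-2})$. Let $\tilde Y_v$ be this entry times $g_v$. When $|Z|\le K$ we get $\tilde Y_v=Z+\Oc(K^2\gamma)$, and (G3) follows.
\end{proof}

We combine the two lemmas into an approximate version of the map $x\mapsto\fr(Kx)$. Let $\psi(x)=\max\{0,\min\{x,K(1-x)\}\}$. This function takes values in $[0,1]$, vanishes outside $(0,1)$, and is the identity on $[0,1-1/K]$. On graphs satisfying (G2), a small subnetwork computes the \emph{shift}
\[
S(\bx)_v=\frac1N\sum_uB_{vu}\,\psi(Kx_u-\kappa_u),\qquad \bx\in\Rb^n .
\]
We say that $\bx$ \emph{has digit} $k\in\{0,\dots,K-1\}$ if $Kx_u-k\in[1/K,1-1/K]$ for every $u$.

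\begin{lemma}\label{lem:shift}
Suppose that $G$ satisfies (G1) and (G2).
\begin{enumerate}
\item[(a)] If $\bx$ has digit $k$, then
\begin{equation}\label{eq:shift}
S(\bx)_v=\sum_{u\in V_k}\frac{B_{vu}}N(Kx_u-k),
\end{equation}
where the coefficients $B_{vu}/N$ are positive and sum to $1\pm3\delta$. The entries of $S(\bx)$ lie in $[0,1]$ and differ from each other by at most $3\delta$.
\item[(b)] Let $\zeta\in[0,K)$ have distance at least $2/K$ from $\Zb$. If $Kx_u=\zeta\pm\rho$ for all $u$, where $\rho\le1/K$, then $S(\bx)_v=\fr(\zeta)\pm(\rho+3\delta)$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\bx$ has digit $k$, then $Kx_u-\kappa_u\in(0,1)$ exactly when $u\in V_k$. This gives \eqref{eq:shift}. The sum of the coefficients lies between $(1-\delta)^2$ and $(1+\delta)^2$. Each entry is therefore at most $(1+3\delta)(1-1/K)\le1$, and two entries differ by at most $2\delta|V_k|/N\le3\delta$. In (b), the vector $\bx$ has digit $\lfloor\zeta\rfloor$, and the claim follows from \eqref{eq:shift}.
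\end{proof}

\section{The ReLU activation function}\label{sec:relu}
In this section we prove Theorems~\ref{th:main} and~\ref{th:risk}. A graph with key $\omega$ will turn a digit $k$ into a label by comparing $\fr(k\omega)$ with $1/2$. The next lemma shows that one digit can serve $s$ graphs in this way, whatever their offsets. To allow $s=\Theta(\log n)$, we truncate a product expansion by its total level, as in the sparse grids of \citet{smolyak63}. Put
\[
Q=K/R=R^{99},\qquad\eta=1/(4R^8).
\]

\begin{lemma}\label{lem:equi}
Let $k\le s$, and let $\omega_1,\dots,\omega_k\in[0,1)$ be independent with $\Pr(\omega_j\in J)\le2R(|J|+1/Q)$ for all $j$ and all intervals $J$. With probability at least $1-1/R$, the following holds for all $\beta\in\Rb^k$ simultaneously: at least $(1-1/R)2^{-k}Q$ of the integers $0\le q<Q$ satisfy
\[
\fr(q\omega_j+\beta_j)\in[\eta,\tfrac12-\eta]\qquad\text{for all }j\in[k].
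\]
\end{lemma}
\begin{proof}
Assume $k\ge1$. For $i\ge1$, let $\chi_i$ be the continuous $1$-periodic function that on $[0,1]$ vanishes outside $[2^{-i-2},\frac12-2^{-i-2}]$, equals $1$ on $[2^{-i-1},\frac12-2^{-i-1}]$, and is linear in between. Put $\chi_0=0$ and $\Delta_i=\chi_i-\chi_{i-1}\ge0$, and define
\[
F(\bz)=\sum_{\substack{i_1,\dots,i_k\ge1\\ i_1+\dots+i_k\le8s}}\ \prod_{j=1}^k\Delta_{i_j}(z_j).
\]
Then $0\le F\le1$, and $F$ vanishes outside $[\eta,\frac12-\eta]^k$ modulo $\Zb^k$. It suffices to bound the average of $F(q\omega+\beta)$ over $q$ from below.

The numbers $2\int_0^1\Delta_i\le\frac32\,2^{-i}$ form a probability distribution on $i\ge1$, under which $2^{i/2}$ has mean at most $4$. By Markov's inequality, $k$ independent draws have sum above $8s$ with probability at most $4^k2^{-4s}\le R^{-2}$. Hence the mean of $F$ satisfies
\[
\hat F(0)\ge(1-R^{-2})2^{-k}.
\]
The derivative of $\Delta_i$ has total variation at most $24\cdot2^i$. So $|\hat\Delta_i(h)|\le2^i/h^2$ for $h\ne0$, and $\sum_{h\in\Zb}(1+|h|)^{1/2}|\hat\Delta_i(h)|\le8\cdot2^i$. As $F$ is a sum of $\binom{8s}k\le R^8$ products,
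\begin{equation}\label{eq:fourier}
\sum_{h\in\Zb^k}|\hat F(h)|\prod_j(1+|h_j|)^{1/2}\le R^8\cdot8^k\cdot2^{8s}\le R^{19}.
\end{equation}

Let $U(x)=\bigl|Q^{-1}\sum_{q=0}^{Q-1}e^{2\pi\mathrm iqx}\bigr|\le1$. If $x$ has distance at least $Q^{-1/2}$ from $\Zb$, then $U(x)\le Q^{-1/2}$. Given $h\ne0$, choose $j$ with $h_j\ne0$ and condition on the other keys. The values of $\omega_j$ for which $h\cdot\omega$ is closer than $Q^{-1/2}$ to $\Zb$ form at most $|h_j|+1$ intervals of total length $2Q^{-1/2}$. Thus
\[
\Eb\,U(h\cdot\omega)\le\min\bigl\{1,\,6R(1+|h_j|)Q^{-1/2}\bigr\}\le R(1+|h_j|)^{1/2}Q^{-1/4}.
\]
By \eqref{eq:fourier}, the sum $\sum_{h\ne0}|\hat F(h)|\,U(h\cdot\omega)$ has expectation at most $R^{20}Q^{-1/4}\le R^{-4}$. It is therefore at most $R^{-3}$ with probability at least $1-1/R$. This event does not involve $\beta$, and on it
\[
\frac1Q\sum_{q=0}^{Q-1}F(q\omega+\beta)\ge(1-R^{-2})2^{-k}-R^{-3}\ge(1-1/R)2^{-k}.\qedhere
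\]
\end{proof}

Both lower bounds follow from the next proposition. The integer $H$ in it is needed only for the learning curve; for shattering we take $H=1$. Our networks end with one number at each vertex, and the readout averages these numbers. We say that a network \emph{answers} $y\in\{0,1\}$ on $G$ if all of them equal $y$.

\begin{proposition}\label{prop:main}
Let $a,b,T,H$ be positive integers with $M=Ha^2bT\le R^{1/10}$, and let $1\le m\le Ms/20$. There is a family of ReLU GNNs of width $\Oc(a)$ and depth $\Oc(b+T)$ with $a^2b$ free parameters, without global sums in setting (A), and there is a set of \emph{active} graphs of $\mu$-measure at least $1/H$, with the following property.

Draw $G_1,\dots,G_m$ independently from $\mu$, and let $m'$ be the number of active ones. With probability at least $1-R^{-1/2}$, for every $\by\in\{0,1\}^m$ that is zero on the inactive graphs, the parameters in $[0,1]^{a^2b}$ for which the network answers $y_i$ on each $G_i$ have volume at least $(1-R^{-1/2})2^{-m'}$.
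\end{proposition}
\begin{proof}
The \emph{address} of a graph with key $\omega$ is $\lfloor M\omega\rfloor$. We write it in mixed radix as $(i_0,i_1,i_2,i_3,t)$, with radices $H,a,a,b,T$, most significant digit first. Some value $i_*$ of $i_0$ has probability at least $1/H$. A graph is active if $i_0=i_*$.

Call a graph \emph{good} if it satisfies (G1)--(G3) and its key has distance at least $2/K$ from all multiples of $1/M$. By Lemmas~\ref{lem:deg} and~\ref{lem:key}, a graph is good with probability $1-\Oc(M/K)$.

\medskip\noindent\emph{The network.} The free parameters are the entries of $a\times a$ matrices $\Theta_0,\dots,\Theta_{b-1}$, and they range over $[0,1]$. Let $\step(x)=\min\{1,\max\{0,Kx\}\}$, which is $0$ for $x\le0$ and $1$ for $x\ge1/K$. We describe the computation on a good graph.
\begin{enumerate}
\item Compute $\tilde\omega=S(\frac12\mathbf 1+\tilde Y/K)$. Lemma~\ref{lem:shift}(b) with $\zeta=K/2+Y$ gives $\tilde\omega_v=\omega\pm4\delta$.

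\item Applying $\step$ to the difference between $\tilde\omega_v$ and a multiple of $1/M$ now compares $\omega$ exactly with that multiple. Two comparisons give $\ind{i_0=i_*}$. On an active graph, each further digit of the address is a sum of comparisons, once the contribution of the earlier digits has been subtracted. For $i_1$ and $i_2$ we make these comparisons in parallel, in width $\Oc(a)$; their consecutive differences give the unit vectors $\mathbf e_{i_1}$ and $\mathbf e_{i_2}$. For $i_3$ and $t$ we make them one after another, in depth $\Oc(b+T)$. Equality of integers is tested by $\ind{i=j}=\max\{0,1-|i-j|\}$.

\item For $l=0,\dots,b-1$ in turn, compute $\Theta_l\mathbf e_{i_2}$ and add
\[
\sum_i\min\bigl\{(\Theta_l\mathbf e_{i_2})_i,\ \ind{i=i_1},\ \ind{l=i_3}\bigr\}
\]
to a running total. Each free parameter occurs as exactly one weight. On an active graph, every vertex now holds $\theta=(\Theta_{i_3})_{i_1i_2}$. We say that the graph \emph{reads $\theta$ at time $t$}.

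\item Starting from $\bx^{(0)}=\theta\mathbf 1$, compute $\bx^{(r)}=S(\bx^{(r-1)})$ for $0<r<T$. Along the way, accumulate $z_v=\sum_{r=0}^{T-1}\min\{x^{(r)}_v,\ind{r=t}\}$. All $\bx^{(r)}$ are nonnegative, so $\bz=\bx^{(t)}$ whenever $\bx^{(t)}\in[0,1]^n$.

\item Compute
\[
w_v=\frac1{KN}\sum_uB_{vu}\min\bigl\{\tilde\omega_u,\ \step(\kappa_u+1),\ \step(Kz_u-\kappa_u-1)\bigr\}.
\]
The final value at $v$ is $\min\{\ind{i_0=i_*},\ \step(S(\bw)_v-\frac12)\}$.
\end{enumerate}
The width and depth are as claimed, and the network answers $0$ on every good inactive graph.

Suppose that the graph is good and active and that $\bx^{(t)}$ has digit $k$. The minimum in the definition of $w_v$ equals $\tilde\omega_u$ for $u\in V_0\cup\dots\cup V_{k-1}$, and is zero otherwise. Each of these $k$ sets contributes $\omega\pm7\delta$ to $Kw_v$, so $Kw_v=k\omega\pm7K\delta$. Since $10K\delta\le1/K$ and $\eta\ge2/K$, Lemma~\ref{lem:shift}(b) shows that
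\begin{equation}\label{eq:answer}
\text{the network answers }y\in\{0,1\}\text{ whenever }\fr(k\omega-y/2)\in[\eta,\tfrac12-\eta].
\end{equation}

\medskip\noindent\emph{The sample.} Note that $m\le R^{1/5}$. We discard the following four events.
\begin{itemize}
\item Some $G_i$ is not good. This has probability $\Oc(mM/K)$.
\item Some address is taken by more than $s$ graphs. By \eqref{eq:key} each address has probability at most $3/M$, so this has probability at most $M(3em/(Ms))^s\le M/R$.
\item Some $G_i$ takes an address of probability less than $1/R$. This has probability at most $mM/R$.
\item Neither of the last two events occurs, but the conclusion of Lemma~\ref{lem:equi} fails for the keys at some address. Given all addresses, the keys are independent, and by \eqref{eq:key} they satisfy the hypothesis of that lemma. So this has probability at most $M/R$.
\end{itemize}
The total is at most $R^{-1/2}$. Fix a sample outside these events, and a labelling $\by$ as in the statement.

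\medskip\noindent\emph{Nested intervals.} Fix one parameter $\theta$. Call the active graphs that read it its \emph{readers}, and let $m_t$ be the number that read it at time $t$. For $0\le t\le T$, divide $[0,1)$ into half-open intervals of length $\ell_t=1/(RK^t)$, which we call intervals of \emph{level} $t$. An interval $I$ of level $t$ is \emph{alive} if
\begin{itemize}
\item[(I1)] for every reader and every $r<t$, the vector $\bx^{(r)}(\theta)$ has one and the same digit for all $\theta\in I$;
\item[(I2)] on every reader with time less than $t$, the network answers the prescribed label for all $\theta\in I$.
\end{itemize}
All intervals of level $0$ are alive. We claim that if $I$ is alive of level $t<T$, then a fraction at least
\begin{equation}\label{eq:fraction}
(1-3m/R)\,2^{-m_t}
\end{equation}
of its $K$ subintervals of level $t+1$ are alive.

Consider a reader $G$. By (I1) and \eqref{eq:shift}, every entry of $\bx^{(t)}$ is an affine function of $\theta$ on $I$. The coefficients in \eqref{eq:shift} are positive, so by induction its slope lies between $K^t(1-3\delta)^t$ and $K^t(1+3\delta)^t$. The slope is thus $K^t(1\pm6T\delta)$. By Lemma~\ref{lem:shift}(a), the entries lie in $[0,1]$ and differ by at most $3\delta$. Let $\theta_0$ be the left endpoint of $I$ and put $o_G=Kx_1^{(t)}(\theta_0)$. For every vertex $v$ and every real $0\le\tau<K$, we obtain
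\begin{equation}\label{eq:counter}
Kx_v^{(t)}(\theta_0+\tau\ell_{t+1})=o_G+\tau/R\pm1/K,
\end{equation}
because the error is at most $3K\delta+6T\delta K/R\le1/K$. We need no information about the offset $o_G$.

Number the subintervals of $I$ as $qR+j$, with $0\le q<Q$ and $0\le j<R$. Call $j$ \emph{safe} if, for every reader $G$, the interval $[o_G+j/R,\,o_G+(j+1)/R]$ has distance at least $2/K$ from $\Zb$. For each $G$ these $R$ intervals tile the circle $\Rb/\Zb$, and $4/K<1/R$. So each reader excludes at most two values of $j$, and at least $R-2m$ values are safe.

Fix a safe $j$ and let $k_G=\lfloor o_G+j/R\rfloor$. By \eqref{eq:counter}, the vector $\bx^{(t)}$ of $G$ has digit $q+k_G$ throughout subinterval $qR+j$. This integer does lie in $\{0,\dots,K-1\}$, because the entries lie in $[0,1]$. Hence the subinterval satisfies (I1) for every $q$. The $m_t$ readers with time $t$ are exactly the graphs at one address. Apply the conclusion of Lemma~\ref{lem:equi} to their keys $\omega_G$, with $\beta_G=k_G\omega_G-y_G/2$, where $y_G$ is the prescribed label. By \eqref{eq:answer}, condition (I2) holds for at least $(1-1/R)2^{-m_t}Q$ values of $q$. This proves the claim.

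The alive intervals of level $T$ therefore have total length at least the product of \eqref{eq:fraction} over $t<T$. The answer on each active graph depends only on the parameter that it reads, so we may multiply these lengths over all parameters. The required volume is at least
\[
(1-3m/R)^{M}\,2^{-m'}\ge(1-R^{-1/2})\,2^{-m'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is the standard argument of \citet{bmm98}, used for GNNs by \citet{morris23}. We repeat it to cover fixed weights. Any $k\ge P$ polynomials of degree at most $L+1$ in $P$ variables have at most $2(2ek(L+1)/P)^P$ patterns of negative and nonnegative values \citep[Theorem~8.3]{ab99}. Suppose that $m\ge P$ graphs are shattered. Once the signs in the earlier layers are fixed, the at most $mnd$ inputs to the next layer, or the $m$ values $\xi(G_i)-\frac12$, are such polynomials in the parameters. Hence
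\[
2^m\le\bigl(4emnd(L+1)/P\bigr)^{P(L+1)}.
\]
This gives $m=\Oc(PL\log(ndL))=\Oc(PL\log n)$, which is (ii).

For (i), let $C_1\ge1$ be such that the network in Proposition~\ref{prop:main} has width at most $C_1a$ and depth at most $C_1(b+T)$. Take $C\ge2C_1$ and
\[
T=\Bigl\lfloor\frac L{2C_1}\Bigr\rfloor,\qquad a=\min\Bigl\{\Bigl\lfloor\frac d{C_1}\Bigr\rfloor,\lfloor\sqrt P\rfloor\Bigr\},\qquad b=\min\Bigl\{T,\Bigl\lfloor\frac P{a^2}\Bigr\rfloor\Bigr\}.
\]
After padding, the network lies in $\Cc$, and $a^2b\le P$. If $a=\lfloor\sqrt P\rfloor$ or $b=\lfloor P/a^2\rfloor$, then $a^2b\ge P/4$. Otherwise $a^2b=\Omega(d^2L)=\Omega(P)$. So $M_0=a^2bT$ is $\Omega(PL)$. Also $M_0\le(dL)^2\le R^{1/10}/2$ when $c$ is small. Now apply Proposition~\ref{prop:main} with $H=1$, for which every graph is active, and recall that $s=\Omega(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
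The upper bound follows from Theorem~\ref{th:main}(ii) and \citet{hlw94}. For the lower bound, keep $a,b,T$ and $M_0$ as above and put
\[
H=\Bigl\lceil\frac{20(m+1)}{M_0s}\Bigr\rceil .
\]
For small $c$ we have $HM_0\le M_0+20(m+1)\le R^{1/10}$, so Proposition~\ref{prop:main} applies to $m+1$ graphs. With probability at least $1/H-R^{-1/2}$, its conclusion holds and $G_{m+1}$ is active.

Choose the unknown parameters uniformly from the unit cube. Given such a sample, the vector of labels is within total variation distance $R^{-1/2}$ of one that has independent fair bits on the active graphs and zeros elsewhere. Every learner therefore errs with probability at least
\[
\Bigl(\frac1H-R^{-1/2}\Bigr)\Bigl(\frac12-R^{-1/2}\Bigr)\ge\frac1{3H}=\Omega\Bigl(\min\Bigl\{1,\frac{PL\log n}m\Bigr\}\Bigr).
\]
The supremum over parameters is at least this average. If $m+1\le cPL\log n$, then $H=1$ and the left-hand side is at least $\frac12-n^{-c}$.
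\end{proof}

\section{Smooth activation functions and small weights}
The volume in Proposition~\ref{prop:main} counts only parameters at which all outputs are exactly $0$ or $1$. Both lower bounds therefore survive any change of the network that preserves the labels at these parameters and increases width and depth by constant factors.

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
For (a) we use the familiar approximation by finite differences. On any compact interval, rescaled first and second differences of $\alpha$ approximate $x$ and $x^2$ arbitrarily well. Hence $\Oc(1)$ neurons approximate a product. If $\alpha$ has distinct finite limits, let $\bar\alpha$ be its affine rescaling with limits $0$ at $-\infty$ and $1$ at $+\infty$. Then $x\bar\alpha(\tau x)\to\max\{0,x\}$ uniformly on compact intervals as $\tau\to\infty$. In the other case $\alpha(\tau x)/\tau$ has this limit. So two layers of $\Oc(1)$ neurons, followed by an affine map, approximate a ReLU to any accuracy.

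Replace every ReLU in this way. The affine maps are absorbed into the next layer, with one constant neuron supplying their constant terms inside the sums. Since $\Gc_n$ is finite and the parameter cube is compact, we can make all outputs change by less than $1/4$. This proves the claim for the whole class. If $P=1$, then $a=b=1$, and step~3 only places $\theta$ at every vertex. A first-layer neuron with zero input weights and one free bias takes all values in some interval. A fixed affine image of it can play the role of $\theta\in[0,1]$, so one free weight suffices.

For (b), let $L'$ be the depth of the network in Proposition~\ref{prop:main}. All its matrices and biases have norm at most $n^{C_2}$ for some $C_2=\Oc(1)$. Multiply the matrices of layer $t$ by $n^{-C_2}$ and its bias by $n^{-C_2t}$. By homogeneity of the ReLU, the final values are multiplied by $n^{-C_2L'}$. Every expected degree is at least $n^\varepsilon$ by (D1). So, by Chernoff's bound, all graphs in the sample have minimum degree at least $n^{\varepsilon/2}$, except with probability $n^{-\omega(1)}$. Append $\lceil2C_2L'/\varepsilon\rceil$ layers that sum over neighbors with weight $1$, and let the readout be the plain sum. An answer $0$ becomes the output $0$, and an answer $1$ becomes an output of at least $1$.
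\end{proof}

\section{Conclusion}
The limitation found by \citet{dg24} does not depend on specially constructed graphs. On Erd\H{o}s--R\'enyi graphs and block models, and with global sums on all diffuse distributions, ReLU GNNs shatter as many graphs as their VC dimension permits, up to a constant factor. They also need as many examples there as under the worst distribution. The constants in our proof are small and the results are asymptotic. We use a constant width larger than one and degrees of polynomial variance, and we do not treat graphs of bounded average degree. For smooth activations we prove only lower bounds; the upper bounds of \citet{dinverno25} for the logistic function, $\tanh$ and $\arctan$ are polynomial in $n$.

\end{document}
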